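# Optimal Mixing Beyond Paths: Sharp Bounds and a Transition between Square and Triangular Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mentus and Roper measured mixing in a transport network by an entropy. They proved that networks trading this entropy against dissipation approach paths as the material cost exponent $\gamma$ tends to $0$. We determine, to leading order, by how much paths can be outperformed at every $\gamma>0$. On their $N\times N$ triangular grid, with a source and a sink at opposite corners, we compare a path of $m$ nodes, $N\ll m\ll N^2$, with all networks having the same material and no greater dissipation. For $\gamma\le1$ the best gain in entropy is an explicit factor between $1$ and $2$, which tends to $1$ when $\gamma<1$ is fixed. For fixed $\gamma>1$ it grows like a power of $N^2/m$, and we find the constant. Meandering networks attain both bounds. In the corresponding range of the dissipation penalty, optimal networks change structure at $\gamma_*=\log(3/2)/\log(4/3)\approx1.409$. Near all but a vanishing fraction of nodes they converge to a square mesh if $1<\gamma<\gamma_*$, and to a triangular mesh that violates Murray's law if $\gamma>\gamma_*$.

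**Key words.** transport network, mixing entropy, dissipation, Murray's law, phase transition

## 1. Introduction

Since Murray [2], the form of biological transport networks has been explained by balancing friction against the cost of building vessels. If an edge of conductance $\kappa$ costs $\kappa^\gamma$, then networks that minimize dissipation are loopless for $\gamma<1$ and typically loopy for $\gamma>1$ [3, 4, 5]. Damage and fluctuating loads can restore loops below $\gamma=1$ [6], sometimes discontinuously [7], and cost convexity also controls the architecture of resistance-optimal networks [8].

Fungi and slime molds use their networks to disperse nuclei and chemical cues. Mentus and Roper [1] quantified this function by a mixing entropy. They showed that a path through every node maximizes it, and that on a fixed grid the best compromises between mixing and dissipation approach paths as $\gamma\to0$. At larger $\gamma$ their simulations produced loops near the source. They posed the problem for $\gamma<1$, but it makes sense for all $\gamma>0$, and their own estimates for plants run from $0.8$ to $1.4$.

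How much better than a path can a network be? We know of no bounds for this problem beyond those in [1]. For large grids, and for path lengths well separated from both the shortest and the longest possible, we obtain three answers.

1. For $\gamma\le 1$, paths can be beaten by a factor of up to $2$. The factor tends to $1$ when $(1-\gamma)\log m\to\infty$, where $m$ is the length of the path.

2. For fixed $\gamma>1$, paths can be beaten by an unbounded factor. We prove a lower bound on the dissipation needed for a given entropy, with the best possible constant. Murray's law alone gives a strictly weaker constant.

3. This constant has a corner at $\gamma_*\approx1.409$. There the proportion of edges that optimal networks use appreciably jumps from $2/3$ to $1$.

Section 2 recalls the model. We construct meandering networks in Section 3 and evaluate them in Section 4. Section 5 proves that no network does better to leading order (Theorem 5.5), and Section 6 identifies the local structure of optimal networks (Theorem 6.3).

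## 2. Mathematical model and mixing entropy

### 2.1. Flows and signals on the grid

The ambient network has $n=N^2$ nodes $(a,b)\in\{1,\dots,N\}^2$. Two nodes are joined if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. A unit flow enters at $(1,1)$ and leaves at $(N,N)$.

A **network** assigns conductances $\kappa_e\ge0$ to the edges so that source and sink are connected. Kirchhoff's laws give pressures $p_i$ and flows $q_{ij}=\kappa_{ij}(p_i-p_j)$. Components that do not contain the source are given arbitrary constant pressures. Write $g_e$ for the absolute pressure drop on the edge $e$. The **material**, **dissipation** and **mean length** of the network are
$$C=\sum_e\kappa_e^\gamma,\qquad D=\sum_e\kappa_eg_e^2,\qquad L=\sum_e|q_e|=\sum_e\kappa_eg_e .$$
Because the total flow is $1$, $D$ equals the pressure drop from source to sink.

Let $f_i$ be the total flow through $i$. A signal at $i$ moves to a downstream neighbor $j$ with probability $q_{ij}/f_i$. Let $P_{ji}$ be the probability that a signal released at $j$ visits $i$, with $P_{ii}=1$. A signal released at the source visits $i$ with probability $f_i$. It visits $j$ and then $i$ with probability $\tilde q_{ji}=f_jP_{ji}$.

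**Definition 2.1** ([1]). For $f_i>0$, put $W_i=\sum_j\tilde q_{ji}$ and $\mathcal P_i(j)=\tilde q_{ji}/W_i$. The **mixing entropy** is $H=\sum_if_iH(\mathcal P_i)$, where $H(\mathcal P_i)$ is the Shannon entropy, with natural logarithms.

Number the nodes $1,\dots,n$, source first, so that all flow runs from smaller to larger numbers. Then $\mathcal P_i$ has at most $i$ atoms, and $\sum_{i\ge2}f_i=L$. Hence
$$H\le\sum_{i\ge2}f_i\log i\le L\log n. \tag{2.1}$$

### 2.2. Formulation of the optimization problem

The problem in [1] is to minimize $\Theta(\kappa)=-H+cD$ at fixed $C$. We write $\Theta(c)$ for the infimum.

Multiplying all conductances by a constant changes neither the flow nor the **cost**
$$E=C^{1/\gamma}D.$$
A uniform path of $m$ nodes has entropy $\log m!$ and cost $(m-1)^{1+1/\gamma}$.

**Definition 2.2.** The **gain over paths** is
$$\mathcal G(m)=\frac{\sup\{H:\ E\le(m-1)^{1+1/\gamma}\}}{\log m!}.$$

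For $\gamma\ge1$ we use the notation
$$\theta=1-\frac1\gamma,\qquad \eta=\frac{L^2}{n^\theta E},\qquad k(\gamma)=\max\Big\{2^\theta,\ \tfrac89\,3^\theta\Big\},$$
and we call $\eta$ the **efficiency** of the network. The first entry of the maximum is the larger for $\gamma<\gamma_*=\log(3/2)/\log(4/3)$, and the second for $\gamma>\gamma_*$.

For $\gamma\le1$ and $2\le m\le n$ we use
$$\beta=\frac{1-\gamma}{1+\gamma},\qquad t=\beta\log m,\qquad S=\frac{\log(n/m)}{\log m}.$$

All limits are taken as $N\to\infty$, and $x\ll y$ means $x/y\to0$. When $\gamma$ is fixed, implied constants may depend on it.

## 3. Construction of meandering networks

We prescribe a flow and a compatible pressure, and then read off the conductances. The flow is an average of paths, as in the method of random paths for electrical networks [9].

### 3.1. Part 1 of the construction: crossing a strip

Consider the strip $\{1,\dots,N\}\times\{1,\dots,h\}$, where $2\le h\le N/4$. Its inlet and outlet are either $(1,1)$ and $(N,h)$ (type I), or $(1,h)$ and $(N,1)$ (type II).

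The **level** $\ell$ of a node $(a,b)$ is $2a+b$, minus the value of this expression at the inlet. The outlet has level $\ell_*=2N-2\pm(h-1)$. The *slanted* steps $(0,1)$ and $(1,-1)$ raise the level by $1$, and the *horizontal* step $(1,0)$ raises it by $2$.

We use two kinds of **track**. A zigzag alternates between two adjacent rows by slanted steps, and there are $h-1$ zigzags. A straight track follows one of the $h$ rows. Each track runs from its first node of level at least $h$ to its last node of level at most $\ell_*-h$.

Suppose a track starts at level $\ell_0\in\{h,h+1\}$, at a distance of $d$ rows from the inlet. Then $d\equiv\ell_0\pmod 2$. We join the inlet to the track by a **feeder**. At level $\ell\le\ell_0$, the distance in rows from the inlet to the feeder is the unique integer with the parity of $\ell$ in
$$\big(\ell d/\ell_0-1,\ \ell d/\ell_0+1\big].$$
This integer starts at $0$, ends at $d$, stays in $[0,h-1]$, and changes by $\pm1$ from level to level. So the feeder is a path of slanted steps.

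We join the end of the track to the outlet in the same way, working backwards. The coordinate $a$ never decreases along the resulting route, so the route stays in the strip.

A node of level $\ell\ge1$ is compatible with only $O(h/\ell)$ values of $d$, and at most three tracks start at any node. Therefore
$$\text{a node of level $\ell\ge 1$ lies on $O(h/\ell)$ feeders,} \tag{3.1}$$
and similarly at the outlet.

We superpose the routes in one of two ways.

- **Square flow.** Put $\Phi=h-1$ and send flow $1/\Phi$ along each zigzag route.
- **Triangular flow.** Put $\Phi=3h-1$. Send $1/\Phi$ along each zigzag route and $2/\Phi$ along each straight route.

Both are unit flows. The **core** of the strip consists of the nodes with $h+3\le\ell\le\ell_*-h-3$. Every used edge meeting the core lies on exactly one route.

### 3.2. Part 2 of the construction: joining the strips

Stack an odd number $J$ of strips from the bottom of the grid, with total height at most $N$. Use type I for the odd strips, and type II rotated by a half turn for the even strips. Each outlet is then joined to the next inlet by one edge $(0,1)$. If the last outlet lies below the sink, continue up the side of the grid. These **connecting edges** carry unit flow, and there are at most $N$ of them. We call the result a square or triangular **meander**.

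Choose any pressure that is constant on each level of each strip and decreases strictly along the flow. Set $\kappa_e=|q_e|/g_e$ on used edges and $\kappa_e=0$ elsewhere. Both of Kirchhoff's laws hold, so the prescribed flow is the physical flow of this network.

All of the fluid passes through each inlet. Consequently
$$\tilde q_{vi}=f_vf_i\quad\text{whenever $v$ lies in an earlier strip than $i$.} \tag{3.2}$$

## 4. Results from the construction

### 4.1. Uniform meanders are efficient for $\gamma\ge1$

**Proposition 4.1.** *Fix $\gamma\ge1$. Let $J$ be odd with $1\ll J\ll N$, and put $\varepsilon=J/N+(\log J)/J$. There are square and triangular meanders for which, up to factors $1+O(\varepsilon)$,*

| | $C$ | $D$ | $L$ | $\eta$ |
|---|---|---|---|---|
| square | $2n$ | $2J^2$ | $2NJ$ | $2^\theta$ |
| triangular | $3n$ | $\frac23J^2$ | $\frac43NJ$ | $\frac89 3^\theta$ |

*Both satisfy $H\ge L\big(\log n-1-O(\varepsilon\log n)\big)$.*

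*Proof.* Fill the grid with $J$ strips of heights $\lfloor N/J\rfloor$ or $\lceil N/J\rceil$. In a strip of height $h$, let the pressure drop from level $\ell-1$ to level $\ell$ be
$$\Phi^{-1}\max\{1,h/\sigma\}^\theta,\qquad\text{where }\sigma=\min\{\ell,\ \ell_*+1-\ell\}.$$
On the following connecting edge, use the value for $\sigma=1$.

Every used edge meeting the core has conductance $1$. Up to a factor $1+O(\varepsilon)$, a strip has $2Nh$ such edges in the square case and $3Nh$ in the triangular case.

The remaining used edges have $\sigma\le h+O(1)$, and there are $O(\sigma)$ of them for each $\sigma$. By (3.1), each carries flow $O(1/\sigma)$, and so has $\kappa_e^\gamma=O(h/\sigma)$. Together they use material $O(h^2)=O(\varepsilon Nh)$. This gives $C$.

Since $\theta<1$, we have $\sum_{\sigma\le h}(h/\sigma)^\theta=O(h)$. The drop across a strip is therefore $(2N+O(h))/\Phi$, which gives $D$. Zigzag routes have $2N+O(h)$ edges and straight routes have $N+O(h)$, which gives $L$. The values of $\eta$ follow.

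To estimate the entropy, call a core node *regular* if it is not in the top or bottom row of its strip. Up to factors $1+O(\varepsilon)$, each strip has $n/J$ regular nodes, each regular node has $f_v=L/n$, and the sum of $f_v$ over a whole strip is $L/J$.

Let $i$ lie in strip $j+1$, with $j\ge1$ and $f_i>0$. By (3.2), the earlier strips contribute $(1+O(\varepsilon))f_i\,jL/J$ to $W_i$. A signal visits at most $3N$ nodes in one strip, so strip $j+1$ contributes at most $3Nf_i=O(f_iL/J)$.

Hence $\mathcal P_i$ puts mass $1-O(\varepsilon+1/j)$ on the regular nodes of earlier strips, and at most $(1+O(\varepsilon))J/(jn)$ on each of them. It follows that
$$H(\mathcal P_i)\ge\log(jn/J)-O\big((\varepsilon+1/j)\log n\big).$$
Multiply by $f_i$ and sum, using $\sum_{j=1}^{J-1}\log(j/J)\ge-J$. ∎

### 4.2. Tapered meanders save material for $\gamma\le1$

When $\gamma<1$, dividing the flow is expensive. We therefore let the strips narrow with distance from the source.

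**Proposition 4.2.** *Let $N\ll m\le n$, and let $\gamma\in(0,1]$ depend arbitrarily on $N$. Let $s:(0,1]\to[0,S]$ be nonincreasing, possibly depending on $N$, and suppose that $I=\int_0^1e^{ts(u)}du$ stays bounded. Then there are square meanders with $E\le(m-1)^{1+1/\gamma}$ and*
$$H\ge\frac{m\log m}{I}\Big(1+\int_0^1s(u)\log\frac1u\,du-o(1)\Big).$$

*Proof.* Take an odd $J\le m/(2NI)$ with $J\sim m/(2NI)$, so that $J\to\infty$. Give strip $j$ the height $h_j=1+\lfloor m^{s(j/J)}\rfloor$. Then $h_j\le2n/m\ll N$ and $\sum_jh_j\le N$. Each strip has $(1+o(1))2N$ levels.

Let the pressure drop by $(h_j-1)^\beta$ between consecutive levels of strip $j$, and by $1$ on each connecting edge. At most $h_j-1$ edges join two consecutive levels, and their flows sum to $1$. By concavity, their material is at most
$$(h_j-1)^{1-\gamma-\beta\gamma}=(h_j-1)^\beta .$$
Thus $C\le D$, and $E\le D^{1+1/\gamma}$. Since $s$ is nonincreasing,
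$$D\le(1+o(1))\,2N\sum_{j=1}^Je^{ts(j/J)}+N\le(1+o(1))\,2NJI+N .$$
This is at most $m-1$ if we let $2NJI/m$ tend to $1$ slowly enough.

A signal from the source visits exactly one node at each level of each strip. So for $i$ in strip $j+1$, the distribution $\mathcal P_i$ gives equal mass to all levels from the source to $i$. By (3.2), its conditional distribution on a level of an earlier strip is given by the $f_v$. In the core of strip $l$ we have $f_v\le2/(h_l-1)\le4m^{-s(l/J)}$. The chain rule for entropy gives, for $j\ge1$,
$$H(\mathcal P_i)\ge\log(Nj)+\frac{(1-o(1))\log m}{j+1}\sum_{l=1}^js(l/J)-\log4 .$$

Multiply by $f_i$ and sum. Each level has total flow $1$, and $\sum_{j=l}^{J-1}\frac1{j+1}=\log(J/l)+O(1/l)$. Because $s$ is monotone and bounded by $S\le1$, the resulting Riemann sum differs from $\int_0^1s(u)\log(1/u)\,du$ by $o(1)$. Finally, $2NJ\sim m/I$ and $\log(NJ)\sim\log m$. ∎

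## 5. Bounds on all networks

We now show that the meanders cannot be improved to leading order. Neither of the two bounds below involves a limit.

### 5.1. Dissipation can be bounded triangle by triangle

Murray's law, in the form of [1, Theorem 5.4], states that
$$\sum_e|q_e|^{2\gamma/(\gamma+1)}\le E^{\gamma/(\gamma+1)}. \tag{5.1}$$
This is Hölder's inequality, and it holds for all $\gamma>0$. For $\gamma\ge1$ it gives $\eta\le3^\theta$, because there are fewer than $3n$ edges.

Approaching that value for $\gamma>1$ would require nearly equal pressure drops on nearly all edges. But on a triangle, one drop is the sum of the other two. We account for this one triangle at a time, as is done for the triangular antiferromagnet [10].

Put $y(g)=\max\{2g-g^2,0\}$ and $r_*=\log(3/2)/\log(9/8)$. The exponents $r_*$ and $\gamma_*$ are conjugate.

**Lemma 5.1.** *Let $r>1$, $g_1,g_2\ge0$ and $g_3=g_1+g_2$. Then*
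$$y(g_1)^r+y(g_2)^r+y(g_3)^r\le\max\{2,\ 3(8/9)^r\}.$$
*For $r>r_*$, equality holds only if the drops are $(1,1,0)$ or $(1,1,2)$, in some order. For $r<r_*$, it holds only if they are $(\frac23,\frac23,\frac43)$.*

The calculation is given in Appendix A.

**Theorem 5.2.** *For $\gamma\ge1$, every network on the grid has $\eta\le k(\gamma)$. In particular,*
$$D\ \ge\ \frac{H^2}{k(\gamma)\,C^{1/\gamma}\,n^{1-1/\gamma}\log^2n}.$$

*Proof.* Put $\hat g_e=(L/D)g_e$ and $y_e=y(\hat g_e)$. Then
$$\frac{L^2}D=\sum_e\kappa_e\hat g_e=\sum_e\kappa_e(2\hat g_e-\hat g_e^2)\le\sum_e\kappa_ey_e. \tag{5.2}$$
If $\gamma=1$, the right side is at most $C$, as required.

If $\gamma>1$, let $r=1/\theta$. Each edge belongs to exactly one of the $n$ triangles $\{(a,b),(a+1,b),(a,b+1)\}$ with $1\le a,b\le N$. A triangle that protrudes from the grid contains at most one grid edge. Lemma 5.1 therefore gives
$$\sum_ey_e^r\le k(\gamma)^r\,n. \tag{5.3}$$
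By Hölder's inequality, $L^2/D\le C^{1/\gamma}k(\gamma)n^\theta$. The bound on $D$ follows from (2.1). ∎

### 5.2. Few nodes can have a large influence on the entropy

For $\gamma\le1$ we need to know how much the signals from one node can contribute to $H$. Sums in this subsection run over nodes with positive flow. Define the **influence** of $j$ to be
$$z_j=\sum_iP_{ji}\frac{f_i}{W_i},\qquad\text{so that}\qquad\sum_if_i\mathcal P_i(j)=f_jz_j .$$

On a long path, the node a fraction $u$ of the way along has influence about $\log(1/u)$, so influences are exponentially distributed. The next lemma says that no network spreads them more widely. Its proof uses the telescoping idea behind Kac's moment formula [11].

**Lemma 5.3.** *Let $F=\sum_jf_j$. If $\Psi$ is convex and nondecreasing on $[0,\infty)$, then*
$$\sum_jf_j\Psi(z_j)\le F\int_0^\infty\Psi(x)e^{-x}dx .$$

*Proof.* Let $Z_j$ be the sum of $f_i/W_i$ over the nodes visited by a signal released at $j$, so that $\mathbb EZ_j=z_j$. Fix $x\ge0$.

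Remove the terms of $Z_j$ one at a time, starting with the first. Removing the term for $i$ lowers $(\text{remaining sum}-x)_+$ by at most $f_i/W_i$. It does not lower it at all unless the sum from $i$ onwards exceeds $x$. By the Markov property,
$$\mathbb E(Z_j-x)_+\le\sum_iP_{ji}\frac{f_i}{W_i}\,\mathbb P(Z_i>x).$$

Put $\xi(x)=\sum_jf_j\mathbb E(Z_j-x)_+$, a piecewise linear function. Since $\sum_jf_jP_{ji}=W_i$, we have $\xi(0)=F$ and, for almost every $x$,
$$\xi(x)\le\sum_if_i\,\mathbb P(Z_i>x)=-\xi'(x).$$
Hence $\xi(x)\le Fe^{-x}$.

By Jensen's inequality, this proves the lemma for the functions $(\,\cdot-x)_+$. Every other $\Psi$ is a constant plus a nonnegative mixture of these. ∎

Define $R=R(t,S)$ by the equation
$$\int_0^\infty\Psi_R(x)e^{-x}dx=0,\qquad\text{where }\ \Psi_R(x)=\max_{0\le s\le S}\big(1+sx-Re^{ts}\big). \tag{5.4}$$
The integral is continuous and strictly decreasing in $R$, and it is nonnegative at $R=1$. For $R\ge1$ we have $\Psi_R(x)\le1-R+S(x-t)_+$. So there is a unique root, and
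$$1\le R(t,S)\le1+Se^{-t},\qquad R(0,S)=1+S. \tag{5.5}$$
If $S>0$ then $R>1$, because $\Psi_1(x)>0$ for $x>t$.

**Theorem 5.4.** *Let $0<\gamma\le1$ and $2\le m\le n$. Every network with $E\le(m-1)^{1+1/\gamma}$ satisfies*
$$H\le R(t,S)\,m\log m+m\log2 .$$

*Proof.* Note that $2\gamma/(\gamma+1)=1-\beta\le1$. At every node other than the source, $f_j$ is the sum of the inflows. Subadditivity and (5.1) therefore give
$$F\le\sum_jf_j^{1-\beta}\le1+\sum_e|q_e|^{1-\beta}\le m .$$
Put $s_j=\min\{S,\ \log(1/f_j)/\log m\}$. Then $\sum_jf_je^{ts_j}\le\sum_jf_j^{1-\beta}\le m$.

The weights $m^{-1-s_j}=\max\{1/n,\ f_j/m\}$ sum to at most $2$. By Gibbs' inequality,
$$H(\mathcal P_i)\le\log2+\log m\sum_j\mathcal P_i(j)(1+s_j).$$
Multiplying by $f_i$ and summing gives
$$H\le m\log2+\log m\sum_jf_j(1+s_jz_j).$$
The function $\Psi_R$ is convex and nondecreasing. By Lemma 5.3 and (5.4),
$$\sum_jf_j(1+s_jz_j)\le\sum_jf_j\Psi_R(z_j)+R\sum_jf_je^{ts_j}\le Rm.\qquad∎$$

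### 5.3. The gain over paths

**Theorem 5.5.** *Let $N\ll m\ll N^2$.*

*(i) If $\gamma\in(0,1]$ depends arbitrarily on $N$, then $\mathcal G(m)=R(t,S)+o(1)$. In particular, $\mathcal G(m)\to1$ if $(1-\gamma)\log m\to\infty$.*

*(ii) If $\gamma\ge1$ is fixed, then*
$$\mathcal G(m)\sim\sqrt{k(\gamma)}\,\Big(\frac nm\Big)^{(\gamma-1)/(2\gamma)}\,\frac{\log n}{\log m}.$$

*Proof.* (i) Theorem 5.4 gives the upper bound. For the lower bound we may pass to a subsequence on which $t$ is bounded or tends to infinity.

If $t\to\infty$, then $R\to1$ by (5.5), and we apply Proposition 4.2 with $s=0$.

If $t$ is bounded, let $s(u)$ be the maximizer in (5.4) at $x=\log(1/u)$. For $t=0$ this is $S$. For $t>0$ it is the point of $[0,S]$ nearest to
$$\frac1t\log\frac{\log(1/u)}{Rt}. \tag{5.6}$$
This profile is nonincreasing, and $I\le e^{tS}$ is bounded. Equation (5.4) becomes $1+\int_0^1s(u)\log(1/u)\,du=RI$. Proposition 4.2 now gives $H\ge(R-o(1))m\log m$.

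(ii) By Theorem 5.2, a network with $E\le(m-1)^{2-\theta}$ has
$$L\le L_0:=\big(k(\gamma)\,n^\theta(m-1)^{2-\theta}\big)^{1/2},$$
and hence $H\le L_0\log n$.

Since $N\ll L_0\ll N^2$, Proposition 4.1 applies. For each fixed $\delta\in(0,1)$ it supplies meanders with $L\sim(1-\delta)L_0$, $\eta\to k(\gamma)$ and $H\sim L\log n$. Their cost $L^2/(\eta n^\theta)$ is admissible for large $N$. So the supremum of $H$ is $(1+o(1))L_0\log n$, and we divide by $\log m!\sim m\log m$. ∎

## 6. Optimal networks change from square to triangular meshes at $\gamma_*$

For $\gamma>1$ with $\gamma\ne\gamma_*$, near equality in Theorem 5.2 forces the local structure of a network. We first name the two structures.

**Definition 6.1.** A **mesh** is an assignment of conductances and pressures to the infinite triangular lattice, of one of the following kinds.

- In a **triangular mesh**, all conductances are $1$. The pressure is affine, with drops $\frac23,\frac23,\frac43$ in the three lattice directions.
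- In a **square mesh**, each triangle has two edges of conductance $1$ and one of conductance $0$. The unit edges form a graph isomorphic to $\mathbb Z^2$. Under a suitable isomorphism, the pressure is a constant minus the sum of the two coordinates.

Let $\nu=2$ if $\gamma<\gamma_*$ and $\nu=3$ if $\gamma>\gamma_*$. Normalize a network by setting
$$\hat\kappa=(\nu n/C)^{1/\gamma}\kappa,\qquad \hat p=(L/D)\,p.$$
A sequence of networks is **locally square** if, for every $\rho,\delta>0$, all but $o(n)$ nodes have the following property: on the ball of radius $\rho$ about the node, $(\hat\kappa,\hat p)$ is uniformly within $\delta$ of some square mesh. We define **locally triangular** in the same way.

**Lemma 6.2.** *Fix $\gamma>1$ with $\gamma\ne\gamma_*$, and consider a sequence of networks with $\eta\to k(\gamma)$. The sequence is locally square if $\gamma<\gamma_*$ and locally triangular if $\gamma>\gamma_*$. In both cases,*
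$$\sum_i|f_i-L/n|=o(L)\qquad\text{and}\qquad H\le L(\log n-1+o(1)).$$

*Proof.* We keep the notation from the proof of Theorem 5.2. Put $\bar y=1$ if $\nu=2$ and $\bar y=8/9$ if $\nu=3$, so that $k(\gamma)=\nu^\theta\bar y$. By (5.2), (5.3) and Hölder's inequality,
$$(1-o(1))\,\nu\bar yn=\sum_e\hat\kappa_e\hat g_e\le\sum_e\hat\kappa_ey_e\le(\nu n)^{1/\gamma}\Big(\sum_ey_e^r\Big)^{1/r}\le\nu\bar yn. \tag{6.1}$$

*Most triangles are nearly extremal.* By (6.1), the deficits in Lemma 5.1 sum to $o(n)$ over the triangles used in (5.3). By the half-turn symmetry of the grid, the same holds for the triangles of the opposite orientation. The sum in Lemma 5.1 is continuous, and it is at most $1$ when $\max\{g_1,g_2\}\ge2$. So on all but $o(n)$ triangles, the drops $\hat g$ are within $o(1)$ of an equality case.

Put $b_e=y_e/\bar y$. By (6.1),
$$\sum_e\Big(\frac{\hat\kappa_e^\gamma}\gamma+\frac{b_e^r}r-\hat\kappa_eb_e\Big)=o(n).$$
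By Young's inequality, each term is nonnegative and vanishes only when $\hat\kappa_e=b_e^{r-1}$. The $b_e$ are bounded, so $\hat\kappa_e=b_e^{r-1}+o(1)$ on all but $o(n)$ edges.

Call an interior node *good* if both approximations hold on its six triangles. All but $o(n)$ nodes are good.

*If $\nu=2$, most nodes have degree four.* Each triangle at a good node has two edges with $\hat\kappa_e$ and $\hat g_e$ close to $1$, which we call *open*. Its third edge has $\hat\kappa_e$ close to $0$ and bounded $\hat g_e$.

No two consecutive edges at a good node are closed, so at least three are open. Conservation of flow makes the number of open edges even, so it is $4$ or $6$. There are at most $2n+o(n)$ open edges in total. Hence only $o(n)$ good nodes have six, and we no longer count those as good.

*Local limits are meshes.* We can choose $\rho_N\to\infty$ so that all but $o(n)$ nodes are centers of balls of radius $\rho_N$ containing only good nodes. Take any sequence of such centers, subtract the pressure at the center, and pass to a subsequential limit. The limit satisfies Kirchhoff's laws on the infinite lattice, and every triangle is an equality case. By compactness, it suffices to show that every such limit is a mesh.

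If $\nu=3$, all conductances are $1$ and the pressure is harmonic. Its increments in each lattice direction are bounded harmonic functions. These are constant, because simple random walk on the triangular lattice is recurrent [9]. So the limit is a triangular mesh.

If $\nu=2$, the open edges tile the plane by rhombi, with four at each node. Replacing each rhombus by a unit square gives a complete, simply connected flat surface, which is the Euclidean plane. The open edges therefore form a copy of $\mathbb Z^2$. The pressure is harmonic on this graph, with increments $\pm1$. These are constant in each direction, as before. So the limit is a square mesh.

*Flows and entropy.* In normalized units, the flow through a good node is $\frac12\sum_{e\ni i}\hat\kappa_e\hat g_e=\nu\bar y+o(1)$. By (6.1), the total over all nodes other than the source is $(1+o(1))\nu\bar yn$. So the good nodes account for all but a vanishing fraction of this total. The source is also negligible, since $L\ge2N-2$. Thus $\sum_i|f_i-L/n|=o(L)$.

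For each fixed $K$, (2.1) now gives
$$L\log n-H\ge\sum_{i\ge2}f_i\min\{K,\log(n/i)\}=L\big(1-e^{-K}+o(1)\big).$$
Letting $K\to\infty$ completes the proof. ∎

We can now describe the solutions of the optimization problem of [1].

**Theorem 6.3.** *Fix $\gamma\ge1$, and let $c$ and $C$ depend on $N$ so that*
$$L_c=\frac{k(\gamma)\,C^{1/\gamma}n^\theta\log n}{2c}\qquad\text{satisfies}\qquad N\ll L_c\ll N^2 .$$

*(i) We have $\Theta(c)\sim-\frac12L_c\log n$. Every sequence of networks with $\Theta(\kappa)\sim\Theta(c)$, and in particular every sequence of minimizers, has $L\sim L_c$, $H\sim L_c\log n$ and $\eta\to k(\gamma)$.*

*(ii) Every such sequence is locally square if $1<\gamma<\gamma_*$ and locally triangular if $\gamma>\gamma_*$. In both cases, $\sum_i|f_i-L/n|=o(L)$.*

*(iii) Suppose also that $\gamma\notin\{1,\gamma_*\}$ and $N\log^2N\le L_c\ll N^2/\log N$. Then*
$$\Theta(c)=-\tfrac12L_c\big(\log n-2+o(1)\big),$$
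*and minimizers have $H/L=\log n-1+o(1)$.*

A path through every node also has $H/L=\log n-1+o(1)$. So in case (iii), optimal networks mix as well per unit length as that path, although their fluid visits only a vanishing fraction of the nodes on each passage.

*Proof.* Write $k=k(\gamma)$. By the definitions of $\eta$ and $L_c$, we have $cD=(k/\eta)L^2\log n/(2L_c)$. Hence
$$\Theta(\kappa)+\frac{L_c\log n}2=(L\log n-H)+\frac{\log n}{2L_c}(L-L_c)^2+\frac{\log n}{2L_c}\Big(\frac k\eta-1\Big)L^2. \tag{6.2}$$
All three terms on the right are nonnegative, by (2.1) and Theorem 5.2.

Take the more efficient meander from Proposition 4.1, rescaled to have material $C$. Choose $J$ so that $L=(1+O(\varepsilon))L_c$. Then $J$ is of order $L_c/N$, so $\varepsilon\to0$. For this network the right side of (6.2) is at most
$$L_c\big(1+O(\varepsilon\log n)\big)=o(L_c\log n). \tag{6.3}$$
This gives the value of $\Theta(c)$ in (i). If $\Theta(\kappa)\sim\Theta(c)$, then each term on the right of (6.2) is $o(L_c\log n)$, which proves the rest of (i). Part (ii) follows from Lemma 6.2.

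Under the hypotheses of (iii) we have $\varepsilon\log n\to0$, so the bound (6.3) is $(1+o(1))L_c$. Conversely, for networks within $1$ of the infimum, part (i) and Lemma 6.2 give $L\log n-H\ge(1-o(1))L_c$. Both claims in (iii) now follow from (6.2). ∎

## 7. Discussion

On large grids and at intermediate lengths, the optimality of paths found in [1] for $\gamma\to0$ extends, to leading order, to every fixed $\gamma<1$. It fails by an unbounded factor for every fixed $\gamma>1$. The crossover is governed by $t=\beta\log m$, which grows slowly: at $\gamma=1/2$ and $m=20$ it is about $1$.

The profile (5.6) describes a network that is wide at the source and closes to a single path after a fraction $e^{-Rt}$ of its length. This resembles the fans computed in [1]. We have shown that this profile attains the optimum to leading order, but not that every optimal network has it.

For $\gamma>1$, minimizing dissipation alone is a convex problem. The transition at $\gamma_*$ arises because mixing rewards equal pressure drops, which triangles cannot support. Below $\gamma_*$ it is best to give up one edge of each triangle, and above $\gamma_*$ it is best to keep all three and accept unequal drops.

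The choice of ambient network therefore matters. A square grid has fewer than $2n$ edges, so (5.1) limits its efficiency to $2^\theta$. This is strictly below the triangular optimum when $\gamma>\gamma_*$.

In a triangular mesh, edges of equal conductance carry flows in the ratio $1:2$. Murray's relation $\kappa\propto|q|^{2/(\gamma+1)}$ thus fails throughout the bulk of these optimal networks, although it holds in a square mesh. Estimates of $\gamma$ from vessel radii, such as those in [1], rely on this relation and would not apply to networks in the triangular phase.

We have not found the sharp constants for $\gamma>1$ when $L$ is comparable to $N$ or to $N^2$. At $\gamma=\gamma_*$ both meanders are asymptotically optimal, and we have not classified the minimizers. Theorem 6.3 also leaves the large-scale route of the flow undetermined.

## Appendix A. Proof of Lemma 5.1

First take $r=r_*$. Then $3(8/9)^r=2$ and $2<r<5$.

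If $g_3\ge2$, then $y(g_3)=0$. The sum is then at most $2$, with equality only at $(1,1,2)$.

Otherwise put $(x_1,x_2,x_3)=(g_1/2,\ g_2/2,\ 1-g_3/2)$. These numbers are nonnegative and add to $1$. The sum in the lemma becomes
$$\sum_l\varphi(x_l),\qquad\text{where }\varphi(x)=(4x(1-x))^r .$$

Consider a maximizer over the closed simplex. No coordinate exceeds $\frac12$, since moving the excess to another coordinate would increase both terms. If a coordinate vanishes, the maximizer is therefore a permutation of $(\frac12,\frac12,0)$, with value $2$.

At an interior maximizer, the three values $\varphi'(x_l)$ agree. The sign of $\varphi''(x)$ is that of $(2r-1)(1-2x)^2-1$. So on $[0,\frac12]$ the derivative $\varphi'$ first increases strictly and then decreases strictly. At most one coordinate lies where $\varphi''>0$, since otherwise we could move two of them apart and increase the sum. Hence the maximizer is a permutation of $(x,x,1-2x)$ with $\frac13\le x<\frac12$.

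Let $G(x)=2\varphi(x)+\varphi(1-2x)$. The variable $z=(1-x)/(2-4x)$ increases from $1$ to $\infty$ on this interval, and
$$\frac{\varphi'(x)}{\varphi'(1-2x)}=\frac{z^{r-1}}{4z-3}.$$
Thus $G'(x)$ has the sign of $z^{r-1}-4z+3$. This function of $z$ is strictly convex and tends to infinity. It vanishes at $z=1$, where its slope is $r-5<0$.

So $G$ first decreases and then increases, and it has no local maximum in $(\frac13,\frac12)$. The only possible interior maximizer is $(\frac13,\frac13,\frac13)$, which also has value $2$. This proves the inequality at $r_*$, with equality exactly for the three patterns of drops listed in the lemma.

If $r>r_*$, then $y\le1$ gives
$$\sum_l y(g_l)^r\le\sum_l y(g_l)^{r_*}\le2,$$
and equality also requires each $y(g_l)$ to be $0$ or $1$. If $r<r_*$, the power mean inequality gives
$$\Big(\tfrac13\sum_ly(g_l)^r\Big)^{1/r}\le\Big(\tfrac13\sum_ly(g_l)^{r_*}\Big)^{1/r_*}\le\frac89,$$
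and equality also requires the three values $y(g_l)$ to agree. ∎
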